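\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\allowdisplaybreaks
\newcommand{\sR}{\mathbb{R}}
\newcommand{\gG}{\mathscr{G}}
\newcommand{\mi}{\mathbf{i}}
\newcommand{\tp}{\tau_{\mathrm p}}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\sgn}{sgn}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}
\title{Sharp Limits on Aperiodic Sampling for Networked Harmonic Oscillators with Quantized Velocity Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Feng, Lou and Chen showed that harmonic oscillators exchanging quantized velocity samples synchronize, up to a multiple of the quantization error, when the sampling period is constant and below an explicit bound $\tp$. We study how far this result extends when the common sampling instants are arbitrary and only their gaps are bounded. The zooming parameter is fixed. On every strongly connected directed network for which $\tp$ is at most a quarter of the oscillation period, the threshold for the gaps is exactly $\tp$. The quarter period cannot be enlarged. Beyond it, on every network with real Laplacian spectrum, the threshold is strictly smaller than $\tp$, and we determine it exactly. On all strongly connected networks the threshold is at least $0.704\,\tp$, and this constant cannot be raised to $0.722$. Finally, for connected undirected networks and quantizers with symmetric saturation, the threshold for boundedness of all solutions is exactly a quarter period.
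\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{etworks} of harmonic oscillators are among the simplest systems in which agents must agree on a motion rather than on a point. Their synchronization has been studied under continuous coupling \cite{ren}, instantaneous interactions \cite{zhou}, and sampled coupling with missing inputs \cite{zhang}. Wang, Feng, Lou and Chen \cite{wang} considered a directed network in which every oscillator broadcasts quantized samples of its velocity. For a constant sampling period, they found the exact stability condition of the linear part and deduced an error bound proportional to the quantization error.

In a communication network, lost packets and scheduling make the gaps between samples irregular. A sampled loop that is stable for every constant period in a range can be unstable when the gaps vary within that range; see the survey \cite{hetel}. Sufficient conditions for aperiodic sampling come from input-delay functionals \cite{fridman}, small-gain arguments \cite{mirkin}, and quadratic functions that decrease at the sampling instants \cite{fujioka,seuret}. Necessary and sufficient tests based on nonquadratic functions also exist, in the form of numerical procedures for a given system \cite{fiacchini}. Consensus of double integrators under arbitrary sampling was treated in \cite{xiao}.

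We know of no earlier determination of the largest tolerable gap $\tau^*$ for the protocol of \cite{wang}. This note compares it with the bound $\tp$ for constant periods. Let $\omega$ be the frequency of the oscillators.
\begin{enumerate}
\item On every strongly connected directed network with $\omega\tp\le\pi/2$, one has $\tau^*=\tp$ (Theorem~\ref{t1}).
\item If $\omega\tp>\pi/2$ and the Laplacian spectrum is real, then $\tau^*<\tp$, and $\tau^*$ is given by an explicit determinant condition (Theorem~\ref{t2}). The worst sequences alternate one long gap with a run of fast samples. No common quadratic Lyapunov function reaches this threshold.
\item On connected undirected networks with symmetric saturation, all solutions are bounded if the bound on the gaps is below $\pi/(2\omega)$. Above that value, some solutions diverge (Theorem~\ref{t3}).
\end{enumerate}
When $\omega\tp>\pi/2$ and the spectrum is not real, we obtain only two-sided bounds.

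Two ideas are borrowed. The bilinear transformation, applied in \cite{wang} to a characteristic polynomial, is applied here to the state equation. Building a Lyapunov function from a worst-case trajectory is a standard method for planar switched systems \cite{margaliot}.

\subsubsection*{Notations}
Let $\mi=\sqrt{-1}$, and let $\Re$ and $\Im$ denote real and imaginary parts. The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\rho(\cdot)$ is the spectral radius. The letters $C$ and $c$ denote positive constants that may change from line to line.

\section{Preliminaries and Problem Statement}

\subsection{Preliminaries}
Let $\gG$ be a strongly connected directed graph on $n\ge2$ nodes, with weights $a_{ij}\ge0$ and Laplacian $L$. The eigenvalue $\lambda_1=0$ of $L$ is simple, and $\lambda_2,\dots,\lambda_n$ have positive real parts. Let $\xi^\top L=0$ and $\sum_i\xi_i=1$. The quantities introduced in \cite{wang} can be written as
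\[
\phi_i=\frac{|\lambda_i|^2+\sqrt{|\lambda_i|^4+4\omega^2(\Im\lambda_i)^2}}{2\omega\,\Re\lambda_i},\qquad i=2,\dots,n.
\]
For real $\lambda_i$ this is $\lambda_i/\omega$. Put
\[
\phi=\max_i\phi_i,\qquad \tp=\frac2\omega\arccot\phi .
\]
Thus $\omega\tp\le\pi/2$ if and only if $\phi\ge1$.

For $\Re\lambda>0$, define
\begin{align*}
A(\theta)&=\begin{bmatrix}\cos\theta&\sin\theta-\lambda(1-\cos\theta)\\-\sin\theta&\cos\theta-\lambda\sin\theta\end{bmatrix},\\
B&=\begin{bmatrix}0&1\\-1&-\lambda\end{bmatrix}.
\end{align*}
The map $x=(r,v)\mapsto x'=(r',v')=A(\theta)x$ is called a \emph{hold} of length $\theta$. It is the time-$\theta$ map of $\dot r=v$, $\dot v=-r-\lambda v(0)$, and $\det A(\theta)=1-\lambda\sin\theta$. The system $\dot x=Bx$ is called the \emph{flow}. It is the limit of fast sampling, since $A(t/m)^m\to e^{tB}$. For a hold with $0<\theta<\pi$ we always write
\[
h=\tan(\theta/2),\quad g=1-\lambda h,\quad \delta=(\delta_1,\delta_2)=x'-x .
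\]

\begin{lem}[{\cite[proof of Theorem 1]{wang}}]\label{lper}
Let $\lambda=\lambda_i/\omega$ and $0<\theta<\pi$. Then $\rho(A(\theta))<1$ if and only if $h<1/\phi_i$.
\end{lem}

\begin{lem}\label{lchord}
For $0<\theta<\pi$, the relation $x'=A(\theta)x$ is equivalent to
\begin{equation}\label{chord}
h(v+v')=\delta_1,\qquad h(r+r')=-\lambda\delta_1-g\delta_2 .
\end{equation}
Let $V_\kappa(x)=|r+\lambda v/2|^2+\kappa^2|v|^2$ with $\kappa>0$, and let $\tilde\delta=\delta_1+\lambda\delta_2/2$. Then
\begin{multline}\label{incr}
h\big(V_\kappa(x')-V_\kappa(x)\big)=-\tfrac12(\Re\lambda)V_\kappa(\delta)\\
+\Re\big[(\kappa^2-g+\lambda^2/4)\,\overline{\tilde\delta}\,\delta_2\big].
\end{multline}
\end{lem}

\begin{IEEEproof}
A hold is a rotation by $\theta$ about $(-\lambda v,0)$. It is therefore characterized by $\delta_1=h(v+v')$ and $\delta_2=-h(r+r'+2\lambda v)$. Substituting $2hv=\delta_1-h\delta_2$ gives \eqref{chord}. With $\tilde r=r+\lambda v/2$, these equations become
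\begin{align*}
h(\tilde r+\tilde r')&=-\lambda\tilde\delta/2-(g-\lambda^2/4)\delta_2,\\
h(v+v')&=\tilde\delta-\lambda\delta_2/2 .
\end{align*}
Now use $|z'|^2-|z|^2=\Re[\overline{(z'-z)}(z'+z)]$.
\end{IEEEproof}

For bounded $h$, equation \eqref{chord} also gives
\begin{equation}\label{size}
h\|x\|\le C\|\delta\|.
\end{equation}

\subsection{Quantizer}
A quantizer is a map $q$ from $\sR$ to a finite subset of $\sR$ such that $|q(y)-y|\le\Delta$ whenever $|y|\le M$. For a fixed zooming parameter $\mu>0$, put $q_\mu(y)=\mu q(y/\mu)$. The quantizer \emph{saturates} if it receives a sample of modulus greater than $\mu M$.

\subsection{Model description}
The oscillators obey
\begin{equation}\label{sys}
\begin{aligned}
\dot r_i&=v_i,\\
\dot v_i&=-\omega^2r_i-\sum_{j}a_{ij}\big(q_\mu(v_i(t_k))-q_\mu(v_j(t_k))\big)
\end{aligned}
\end{equation}
on $[t_k,t_{k+1})$. In \cite{wang}, $t_k=k\tau$. Here the instants are arbitrary, subject to
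\begin{equation}\label{gaps}
t_0=0,\qquad 0<t_{k+1}-t_k\le\bar\tau,\qquad t_k\to\infty .
\end{equation}
Let $X$ be the state of the network. The weighted mean $(\gamma,\nu)=\sum_i\xi_i(r_i,v_i)$ is a free oscillator. The synchronization error $e$ has components $(r_i-\gamma,v_i-\nu)$.

Call $\bar\tau$ \emph{admissible} if there are $C,c>0$ with the following property. For every sequence \eqref{gaps}, every quantizer, every $\mu$, and every initial state with $C(\|X(0)\|+\mu\Delta)\le\mu M$, saturation never occurs and
\begin{equation}\label{iss}
\|e(t)\|\le C\exp(-ct)\|e(0)\|+C\mu\Delta,\qquad t\ge0 .
\end{equation}
This is the aperiodic counterpart of \cite[Theorem 1]{wang}. The problem is to find the supremum $\tau^*$ of the admissible $\bar\tau$.

The numbers $\lambda=\lambda_i/\omega$, $i\ge2$, are called \emph{modes}. A mode is \emph{stable up to} $\bar\theta$ if there are $C,c>0$ such that
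\[
\|A(\theta_m)\cdots A(\theta_1)\|\le C\exp\big(-c(\theta_1+\dots+\theta_m)\big)
\]
for all $m$ and all $\theta_j\in(0,\bar\theta]$. In the proofs we use $\omega t$ as time and $\omega r_i$ as position, so that $\omega=1$.

\begin{lem}\label{lred}
The bound $\bar\tau$ is admissible if and only if every mode is stable up to $\omega\bar\tau$.

Suppose moreover that $\rho(A(\theta_m)\cdots A(\theta_1))>1$ for some mode, and repeat the gaps $\theta_j/\omega$ periodically. Then there is $C$ such that, for every quantizer and every $\mu$, some solution with $\|X(0)\|\le C\mu\Delta$ saturates the quantizer, however large $M$ is.
\end{lem}

\begin{IEEEproof}
With $\theta_k=t_{k+1}-t_k$, one has $e(t_{k+1})=E(\theta_k)e(t_k)+d_k$. Here $E$ is the unquantized transition matrix, and $\|d_k\|\le C\theta_k\mu\Delta$ in the absence of saturation. Triangularize $L$ on $\{y:\xi^\top y=0\}$. Then $E(\theta)$ is block triangular, its diagonal blocks are the matrices $A(\theta)$ of the modes, and its other blocks are $O(\theta)$.

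Suppose that all modes are stable. The sums $\sum_{j<k}\theta_j\exp(-c(t_k-t_{j+1}))$ are bounded uniformly over \eqref{gaps}. Variation of constants, one block at a time and with a smaller $c$, gives \eqref{iss} up to and including the first instant of saturation. Since $|\nu(t)|\le C\|X(0)\|$, the assumption on $M$ excludes such an instant.

Conversely, fix an initial state and a large $M$, and let $\Delta\to0$. On bounded time intervals the solution tends to the unquantized one, which therefore satisfies \eqref{iss} with $\Delta=0$. Restriction to the eigenvectors of $L$ shows that the modes are stable.

For the last claim, let $T$ be the period of the sequence. Let $\ell$ be a left eigenvector of the period map of the error, with eigenvalue $\zeta$, $|\zeta|>1$. Without saturation,
\[
|\ell e((j+1)T)|\ge|\zeta|\,|\ell e(jT)|-C_1\mu\Delta .
\]
Start with zero mean and $|\ell e(0)|=2C_1\mu\Delta/(|\zeta|-1)$. If saturation never occurred, the error would grow exponentially. But $q$ is bounded, so solutions of \eqref{sys} grow at most linearly.
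\end{IEEEproof}

\section{Main Results}

\subsection{Directed networks}

\begin{thm}\label{t1}
Let $\gG$ be strongly connected. If $\phi\ge1$, then $\bar\tau$ is admissible if and only if $\bar\tau<\tp$. If $\phi<1$, then
\[
\frac2\omega\arctan(2-\phi)\le\tau^*\le\tp .
\]
\end{thm}

\begin{IEEEproof}
By Lemmas~\ref{lper} and \ref{lred}, no $\bar\tau\ge\tp$ is admissible. Let $\bar\tau<\tp$ and $\bar h=\tan(\omega\bar\tau/2)$. Fix a mode $\lambda=\lambda_i/\omega=a+b\mi$, and put
\[
s(h)=1-\frac{|\lambda|^2}{a}h-\frac{b^2}{a^2}h^2 .
\]
This function is concave, $s(0)=1$, and its positive root is $1/\phi_i$. Hence
\begin{equation}\label{conc}
s(\bar h)\ge1-\phi\bar h>0 .
\end{equation}

For $\eta\in(0,1)$, choose $\kappa^2=1+|\lambda|^2/4-a\eta$. This number exceeds $|1-\lambda/2|^2$, so it is positive. The coefficient in \eqref{incr} becomes
\[
K(h):=\kappa^2-g+\lambda^2/4=\lambda(h+a/2)-a\eta .
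\]
Expanding its squared modulus gives
\begin{equation}\label{key}
|K(h)|^2-\kappa^2a^2=a^2\big[(\eta-h)^2-s(h)\big].
\end{equation}
The right side is convex in $h$ and negative at $h=0$. Suppose that
\begin{equation}\label{eta}
(\eta-\bar h)^2<s(\bar h).
\end{equation}
Then $\max_{[0,\bar h]}|K|<\kappa a$. Since $2\kappa|\tilde\delta||\delta_2|\le V_\kappa(\delta)$, equations \eqref{incr} and \eqref{size} give
\[
V_\kappa(x')-V_\kappa(x)\le-c\|\delta\|^2/h\le-c'\theta\,V_\kappa(x)
\]
for every hold with $h\le\bar h$. So the mode is stable up to $\omega\bar\tau$.

If $\bar h<1$, then \eqref{eta} holds with $\eta=\bar h$. This covers the whole case $\phi\ge1$. If $\phi<1$ and $1\le\bar h<2-\phi$, then \eqref{conc} gives $s(\bar h)>(1-\phi)^2>(\bar h-1)^2$. So \eqref{eta} holds for $\eta$ close to $1$. Lemma~\ref{lred} finishes the proof.
\end{IEEEproof}

\begin{rem}
The inequality $s(h)>0$ is the constant-period stability test of \cite{wang}. Identity \eqref{key} shows that, for gaps below a quarter period, this test at the longest gap already supplies a Lyapunov function for all shorter gaps.
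\end{rem}

\subsection{The exact threshold beyond a quarter period}
For a real mode $\lambda\in(0,1)$, define
\begin{multline}\label{Theta}
\Theta(\lambda)=\inf\big\{\theta>0:\\ \det\big(I+e^{tB}A(\theta)\big)<0\text{ for some }t\ge0\big\}.
\end{multline}
This definition tests only one hold followed by one stretch of the flow. The next theorem shows that no other sequence gives a lower threshold.

\begin{thm}\label{t2}
Let $\gG$ be strongly connected, let $L$ have real spectrum (for example, let $\gG$ be undirected), and let $\phi<1$. Then
\[
\omega\tau^*=\min_{2\le i\le n}\Theta(\lambda_i/\omega),
\]
and
\begin{equation}\label{bounds}
2\arctan(2-\phi)<\omega\tau^*<\tfrac\pi2+\arctan(1-\phi)<\omega\tp .
\end{equation}
For every $\bar\tau>\tau^*$, there is a sequence \eqref{gaps} with periodic gaps under which every quantizer is saturated by some solution starting within $C\mu\Delta$ of the origin. The constant $C$ does not depend on $q$, $M$ or $\mu$.
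\end{thm}

\begin{IEEEproof}
Fix a mode $\lambda\in(0,1)$. The main task is to prove that it is stable up to every $\bar\theta<\Theta=\Theta(\lambda)$. Take $\kappa=1-\lambda/2$ and $w=1-\lambda+\lambda^2/2\in(\frac12,1)$, so that
\[
V(x):=V_\kappa(x)=r^2+\lambda rv+wv^2 .
\]
Along the flow, $\dot V=-\lambda(r-(1-\lambda)v)^2\le0$. For a hold, \eqref{incr} reads
\begin{equation}\label{dV}
V(x')-V(x)=-\frac\lambda2\Big[\frac{(\delta_1+\delta_2)^2}{h}-\delta_2(2\delta_1+\lambda\delta_2)\Big].
\end{equation}

\textit{Step 1. A nonquadratic function $N$.}
The half-plane
\[
H=\{r+v>0\}\cup\{r+v=0,\ v>0\}
\]
contains exactly one of $\pm x$ for each $x\ne0$. Write $x=(r_x,v_x)$ when several points are involved. Order the rays of $H$ clockwise, so that $x\prec y$ means $v_xr_y-r_xv_y>0$. In this order, $H$ consists of the sectors
\[
S_-=\{r<0\},\quad S=\{r\ge0,\ v\ge0\},\quad S_+=\{v<0\}.
\]

The flow turns strictly clockwise, because $v\dot r-r\dot v=r^2+\lambda rv+v^2>0$. Follow it from $x_a=(0,1)$ until it reaches a point $x_b=(\beta,0)$. Along this arc, $r$ increases and $v$ decreases. Extend the arc into $S_-$ by the level curve $V=V(x_a)=w$, and into $S_+$ by the level curve $V=V(x_b)=\beta^2\le w$. The resulting curve $\Gamma$ meets every ray of $H$ once.

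Let $N$ be the even, positively homogeneous function of degree one that equals $1$ on $\Gamma$. It is comparable with $\|x\|$, continuous off the line $r+v=0$, and constant along the flow in $S$. Moreover,
\begin{equation}\label{mono}
\begin{gathered}
N^2/V\text{ is nondecreasing for }\prec,\\
\text{and it is constant on each of }S_-,\ S_+ .
\end{gathered}
\end{equation}

\textit{Step 2. Comparison of $\Gamma$ with the circles of the holds.}
A hold from $x$ ends on the circle $F(x,\cdot)=0$, where
\[
F(x,y)=\|y\|^2-\|x\|^2+2\lambda v_x(r_y-r_x).
\]
Since $\lambda<1$, one has $F(x,0)<0$. So each ray from the origin crosses this circle exactly once. We claim the following.

\emph{If $x\prec y$ lie on $\Gamma$, not both in $S_-$ and not both in $S_+$, then $F(x,y)\ge0$. The inequality is strict if both lie in $S$.}

First let $x,y\in S$. Along the flow, $d(r^2+v^2)=-2\lambda v\,dr$. Hence
\[
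F(x,y)=2\lambda\int_x^y(v_x-v)\,dr>0 .
\]
In particular $F(x_a,x_b)=\beta^2-1+2\lambda\beta>0$. As $\beta<1$, this gives $1/\beta<1+2\lambda$.

Next let $x\in S$ and $y=(r,-s)\in S_+$, where $0<s<r$. Then $\beta^2=r^2-\lambda rs+ws^2$, and so
\[
F(x,y)-F(x,x_b)=\lambda\big[rs+(1-\tfrac\lambda2)s^2-2v_x(\beta-r)\big].
\]
The first two terms in the bracket sum to at least $\frac32s^2$, so only $r<\beta$ needs attention. In that case $0<\beta^2-r^2\le(1-\frac32\lambda)s^2$. Also $\beta^2\le2r^2$, so $\beta+r\ge1.7\beta$. Since $v_x\le1$,
\[
2v_x(\beta-r)\le\frac{2(1+2\lambda)(1-\frac32\lambda)}{1.7}\,s^2<\frac32s^2 ,
\]
where we used $(1+2\lambda)(1-\frac32\lambda)\le\frac{49}{48}$. Thus $F(x,y)\ge F(x,x_b)\ge0$.

Finally let $x=(-s,v)\in S_-$, where $0<s\le v$, and let $y\in S\cup S_+$. From $V(y)\le w$ we get $0\le r_y\le w/(1-\lambda/2)\le1$. From $V(x)=w$ we get $w(1-v^2)=s(s-\lambda v)$, and so
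\begin{multline*}
F(x,y)-F(x_a,y)\\=\lambda\big[sv+(1-\tfrac\lambda2)(1-v^2)-2r_y(1-v)\big].
\end{multline*}
If $v\ge1$, the bracket is nonnegative, because
\[
(1-\tfrac\lambda2)(v^2-1)\le\tfrac{1-w}{w}\,sv\le sv .
\]
If $v<1$, then $1-v^2\le(1-\lambda)sv/w\le sv\le v^2$. Hence $v>\frac12$, and the bracket is at least $(1-v)[\frac32(1+v)-2]>0$. Thus $F(x,y)\ge F(x_a,y)\ge0$, and the claim is proved.

\textit{Step 3. Flips, and an upper bound on $\Theta$.}
Call a hold of length $\theta<\pi$ a \emph{flip} if $x$ and $y=-x'$ lie in the interior of $S$ and $y\prec x$. The flow then carries $y$ to $\varrho x$ in some time $t>0$, where $\varrho=N(y)/N(x)$. The matrix $e^{tB}A(\theta)$ has the eigenvalue $-\varrho$, and its determinant $d=e^{-\lambda t}(1-\lambda\sin\theta)$ lies in $(0,1)$. Therefore
\[
\det(I+e^{tB}A(\theta))=(1-\varrho)(1-d/\varrho),
\]
which is negative if $\varrho>1$. By continuity in $\theta$,
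\begin{equation}\label{flip}
\text{a flip with }N(x')>N(x)\text{ has }\theta>\Theta .
\end{equation}

By \eqref{chord}, the holds with $\delta_2\ne0$ are exactly the nonzero real multiples of
\begin{equation}\label{param}
\begin{aligned}
x&=\big((h+\lambda)p+g,\ h-p\big),\\
y=-x'&=\big((h-\lambda)p-g,\ h+p\big),
\end{aligned}\qquad p\in\sR .
\end{equation}
Here $\delta=-2h(p,1)$. If $g>0$, then \eqref{param} is a flip whenever
\begin{equation}\label{isflip}
0<p<h,\qquad (h-\lambda)p>g .
\end{equation}
Substitution gives
\[
F(y,x)=4\lambda\big[(h+\lambda)p^2+(1-h^2)p+hg\big].
\]

Let $\theta_2=\frac\pi2+\arctan(1-\lambda)$. The corresponding $h_2>1$ satisfies $h_2^2=2(1-\lambda)h_2+1$. Hence
\[
(h_2+\lambda)(1-\lambda h_2)=(1-\lambda)^2h_2 ,
\]
and in particular $h_2<1/\lambda$. Take $h=h_2$ and $p=(1-\lambda)h/(h+\lambda)$. Then $g=(1-\lambda)p$, so \eqref{isflip} holds, and $F(y,x)=0$. By the strict case of Step~2, the point on the ray of $x$ at level $N(y)$ lies outside the circle $F(y,\cdot)=0$. Thus $N(x)<N(y)$, and \eqref{flip} yields
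\begin{equation}\label{upper}
\Theta<\theta_2<2\arccot\lambda .
\end{equation}

\textit{Step 4. No hold shorter than $\Theta$ increases $N$.}
Let $\theta<\Theta$ and $x\ne0$. By \eqref{upper}, $h<h_2$ and $g>0$.

Suppose first that $V(x')\ge V(x)$. By \eqref{size} and \eqref{dV}, $\delta_2\ne0$. After scaling, the hold is \eqref{param}, and \eqref{dV} gives
\[
f(p):=p^2-2(h-1)p+g\le0 .
\]
The discriminant is nonnegative only if $h\ge2-\lambda$. In that case the roots satisfy $0<p_-\le p\le p_+$ and $p_-p_+=g$. The number $h-\lambda$ lies to the right of the vertex $h-1$, and
\[
f(h-\lambda)=\big[1+2(1-\lambda)h-h^2\big]+\lambda(h-2+\lambda)>0 .
\]
So $p_+<h-\lambda$, which implies \eqref{isflip}. The hold is therefore a flip, and it remains one when it is slightly prolonged.

During the prolongation, $y=-x'$ obeys $\dot y=By+\lambda(v_x+v_y)(0,1)^\top$. In the interior of $S$, the identities $\nabla N\cdot By=0$ and $\nabla N\cdot y=N$ give
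\[
\partial N/\partial v=Nv/(r^2+\lambda rv+v^2)>0 .
\]
So $N(y)$ increases strictly. By \eqref{flip}, it cannot exceed $N(x)$ while the length is below $\Theta$. We conclude that
\begin{equation}\label{strict}
V(x')\ge V(x)\quad\Longrightarrow\quad N(x')<N(x).
\end{equation}

Suppose now that $V(x')<V(x)$. We may take $x\in\Gamma$. Let $y$ be the one of $\pm x'$ that lies in $H$. By \eqref{mono}, $N(y)\le N(x)$ unless $x\prec y$ and the two points are neither both in $S_-$ nor both in $S_+$. Consider this remaining case.

If $y=x'$, Step~2 shows that the circle of the hold crosses the ray of $y$ no farther out than $\Gamma$ does. So $N(x')\le1=N(x)$.

The alternative $y=-x'$ cannot occur. Indeed, put $Q(x)=r^2+\lambda rv+gv^2$. Direct calculation gives
\[
vr'-rv'=Q(x)\sin\theta,\qquad Q(x')=Q(x)\det A(\theta).
\]
Thus $x\prec-x'$ would force $Q(x)<0$ and $Q(y)<0$. Since $g>0$, both points would satisfy $-\lambda<r/v<0$, and both would lie in $S_-$.

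\textit{Step 5. Exponential decay.}
Fix $\bar\theta<\Theta$. Let $J_1$, $J_2$ and $J_3$ be the increments, over a hold of length $\theta\le\bar\theta$, of
\[
\log N^2,\qquad\log V,\qquad\log(r^2+\lambda rv+v^2).
\]
By Step~4, $J_1\le0$. If $\theta\le\pi/2$, the bracket in \eqref{dV} is at least $\delta_1^2+(1-\lambda)\delta_2^2$, so \eqref{size} gives $J_2\le-c\theta^2$.

Now consider the compact set $\pi/2\le\theta\le\bar\theta$, $\|x\|=1$. On its closed subset $\{J_2\ge0\}$, the holds are flips up to sign. At such points $J_1$ is continuous, and it is negative by \eqref{strict}. Hence $J_1\le-c$ on a neighborhood of that subset, and $J_2\le-c$ outside the neighborhood.

For small $\varepsilon>0$ it follows that $J_1+\varepsilon J_2\le-c\theta^2$ for all $\theta\le\bar\theta$. The third logarithm has derivative $-\lambda$ along the flow, so $J_3\le-\lambda\theta+C\theta^2$. For small $\varepsilon'>0$, therefore,
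\[
J_1+\varepsilon J_2+\varepsilon'J_3\le-\varepsilon'\lambda\theta .
\]
Each logarithm differs from $\log\|x\|^2$ by a bounded amount. Summing over successive holds shows that the mode is stable up to $\bar\theta$.

\textit{Step 6. Sharpness.}
If $\bar\theta>\Theta$, choose $\theta<\bar\theta$ and $t$ for which the determinant in \eqref{Theta} is negative. By continuity we may take $t>0$. For large $m$,
\[
t/m<\bar\theta,\qquad\det\big(I+A(t/m)^mA(\theta)\big)<0 .
\]
This product has a real eigenvalue below $-1$. Together with Step~5, Lemma~\ref{lred} now gives the formula for $\tau^*$ and the statement on saturation.

The upper bounds in \eqref{bounds} follow from \eqref{upper} with $\lambda=\phi$. For the lower bound, let $h\le2-\lambda$. Then $f\ge0$, so the hold does not increase $V$, while the flow strictly decreases $V$ over any time $t>0$. So the determinant in \eqref{Theta} is positive for $t>0$. At $t=0$ it equals $2(1+\cos\theta)g>0$, and it tends to $1$ uniformly in $\theta$ as $t\to\infty$. By compactness it stays positive for slightly longer holds. Hence $\Theta(\lambda)>2\arctan(2-\lambda)$ for every mode.
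\end{IEEEproof}

\begin{rem}
Quadratic functions cannot prove Theorem~\ref{t2}. For $P(x)=r^2+2b\,rv+b'v^2$, equation \eqref{chord} gives
\begin{multline*}
h\big(P(x)-P(x')\big)\\=(\lambda-b)\delta_1^2+(g-b'+\lambda b)\delta_1\delta_2+gb\,\delta_2^2 .
\end{multline*}
Suppose that this form is nonnegative both in the limit $g=1$ and at some $g\in(0,1)$. Comparing the two middle coefficients gives
\[
1-g\le2\sqrt{b(\lambda-b)}\,(1+\sqrt g)\le\lambda(1+\sqrt g),
\]
that is, $h\le2-\lambda$. So a method that certifies one quadratic function decreasing at all sampling instants cannot pass the left side of \eqref{bounds}.
\end{rem}

\begin{cor}
As $\lambda\to0^+$, $\Theta(\lambda)$ tends to the root $\Theta_0=2.267\ldots$ of
\[
\pi-\theta+\sin\theta=1-\cos\theta,\qquad \pi/2<\theta<3\pi/4 .
\]
Every strongly connected network satisfies $\tau^*\ge0.704\,\tp$. Every connected undirected network satisfies $\tau^*<0.722\,\tp$ once its weights are scaled by a small enough factor.
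\end{cor}

\begin{IEEEproof}
Put $\lambda=2\sin\alpha$ and $z=\mi r+e^{\mi\alpha}v$. The flow is $\dot z=\mi e^{\mi\alpha}z$. A hold is $z\mapsto Zz-\mi R\bar z$, where
\[
R=(1-\cos\theta)\tan\alpha,\quad Z=\cos\theta+\mi e^{\mi\alpha}\sin\theta-\mi R .
\]
The determinant in \eqref{Theta} is thus negative exactly when
\begin{equation}\label{disc}
\big|Z+\exp(-\mi e^{\mi\alpha}t)\big|<R .
\end{equation}
By Steps 3 and 6, only $\theta\in[\pi/2,3\pi/4]$ matters. There, uniformly, $Z=e^{\mi\theta}+O(\alpha)$ and $|Z|=1-\alpha\sin\theta+O(\alpha^2)$. The spiral $-\exp(-\mi e^{\mi\alpha}t)$ moves outward, and it first reaches the arguments $\theta+O(\alpha)$ with modulus $1+\alpha(\pi-\theta)+O(\alpha^2)$. Its distance from $Z$ is therefore $\alpha(\pi-\theta+\sin\theta)+O(\alpha^2)$, while $R=\alpha(1-\cos\theta)+O(\alpha^2)$. The difference of the leading coefficients is strictly decreasing in $\theta$, which proves the limit.

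The last claim follows because $\omega\tp\to\pi$ and $\Theta_0/\pi<0.722$. Finally, $\arctan(2-\phi)-0.704\arccot\phi$ is concave on $[0,1]$ and positive at both ends, so Theorem~\ref{t1} gives $\tau^*\ge0.704\,\tp$.
\end{IEEEproof}

\subsection{Solutions that saturate the quantizer}
Admissibility concerns initial states within the range of the quantizer. For arbitrary initial states on undirected networks, the threshold no longer depends on the weights.

\begin{thm}\label{t3}
Let $\gG$ be undirected and connected. Suppose that there are $\bar q,y_0>0$ such that $|q_\mu|\le\bar q$, and $q_\mu(y)=\bar q\sgn y$ for $|y|\ge y_0$.
\begin{enumerate}
\item If $\omega\bar\tau<\pi/2$, every solution of \eqref{sys} is bounded, for every sequence \eqref{gaps}.
\item If $\omega\bar\tau>\pi/2$, there are a sequence \eqref{gaps} and a solution with $\|e(t)\|\to\infty$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
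1) Let $L^+$ be the pseudoinverse of $L$. With $r$ and $v$ the vectors of positions and velocities, put $U=\frac12(r^\top L^+r+v^\top L^+v)$. This is a positive definite function of $e$, and
\[
\dot U=-\sum_i(v_i(t)-\nu(t))\,q_\mu(v_i(t_k)).
\]
Fix $\eta>0$ such that $\bar\tau+\eta<\pi/2$ and $c_0:=\cos(\bar\tau+\eta)+\cos\eta-1>0$. Let $T\ge\bar\tau$ and $R_i=\|(r_i(T),v_i(T))\|$. The inputs are bounded, so on $[T-\bar\tau,T+2\pi]$ one has $v_i(t)=R_i\sin(t-\varphi_i)+O(1)$ for some phase $\varphi_i$, uniformly in $T$.

If $t-\varphi_i$ lies in $[\bar\tau+\eta,\pi-\eta]$ modulo $\pi$, the latest sample has phase in $[\eta,\pi-\eta]$ within the same half-wave. For large $R_i$, the held value is then $\bar q\sgn\sin(t-\varphi_i)$. At all other times it has modulus at most $\bar q$. Hence
\[
\int_T^{T+2\pi}v_i(t)\,q_\mu(v_i(t_k))\,dt\ge4\bar qc_0R_i-C ,
\]
and enlarging $C$ makes this valid for all $R_i$. Since $\nu$ is bounded,
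\[
U(T+2\pi)-U(T)\le-4\bar qc_0\sum_iR_i+C .
\]
So $U$ decreases over a period whenever it is large. The norm of the state changes by a bounded amount within a period, and boundedness follows.

2) Color a spanning tree properly with signs $\sigma_i=\pm1$. Then $b_i=(L\sigma)_i$ is nonzero and has the sign of $\sigma_i$. Let the scalar pair $(r,v)$ solve
\[
\dot r=v,\qquad\dot v=-r-\bar q\sgn v(t_k).
\]
Then $(r_i,v_i)=b_i(r,v)$ solves \eqref{sys} and has zero mean, provided that $|v(t_k)|\ge y_1:=y_0/\min_i|b_i|$ for all $k$.

Fix $\theta$ with $\pi/2<\theta<\min\{\bar\tau,\pi\}$. Start at $(R,y_1)$ with $R$ large, and hold for time $\theta$. The state becomes
\[
(\hat r,\hat v)=(R\cos\theta,-R\sin\theta)+O(1).
\]
Sample there, and hold until $v$ rises to $-y_1$. This takes time $\pi-\theta+O(1/R)<\bar\tau$ and ends at $(-R',-y_1)$, with $R'=R+O(1)$. Adding the changes of $r^2+v^2$ over the two holds gives
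\[
R'^2-R^2=2\bar q(R-R'-2\hat r)=4\bar qR|\cos\theta|+O(1).
\]
Thus $R'\ge R+\bar q|\cos\theta|$ for all large $R$. By symmetry the construction can be repeated forever.
\end{IEEEproof}

\section{Numerical Examples}

The ten-node directed network of \cite{wang} has $\omega=\sqrt{\pi/2}$, some nonreal eigenvalues, and $\phi\approx5.0419$. Theorem~\ref{t1} gives $\tau^*=\tp\approx0.312$. Its error estimate therefore extends, with suitable constants, to all sampling sequences whose gaps are at most three times the period $0.1$ used there.

Next take two oscillators with $\omega=1$ and $a_{12}=a_{21}=1/10$, so that $\lambda=1/5$. Every constant period below $\tp=2\arctan5\approx2.747$ is stable. The gaps $2\arctan3\approx2.498$ and $2\arctan\frac15\approx0.395$ both lie in this range. Their matrices are
\[
A_1=\frac1{25}\begin{bmatrix}-20&6\\-15&-23\end{bmatrix},\qquad
A_2=\frac1{65}\begin{bmatrix}60&24\\-25&55\end{bmatrix}.
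\]
The product $A_2A_1$ has trace $-119/65$ and determinant $264/325$. Hence $\det(I+A_2A_1)=-6/325$, and alternating the two gaps is unstable. Numerical evaluation of \eqref{disc} gives $\tau^*\approx2.16$, whereas quadratic functions stop at $2\arctan1.8\approx2.13$.

\section{Conclusion}
On strongly connected networks, the constant-period bound of \cite{wang} remains exact under aperiodic sampling as long as it does not exceed a quarter of the oscillation period. Beyond that point it fails on every network with real spectrum, and the exact threshold is set by one long gap followed by fast sampling. On undirected networks with symmetric saturation, the quarter period is also the threshold for boundedness of all solutions.

The exact value of $\tau^*$ remains open when $\phi<1$ and the spectrum is not real. Other open cases are gaps with a prescribed positive lower bound, and oscillators that do not share their sampling instants.

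\end{document}
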